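# A POLYNOMIAL LOWER BOUND FOR RANDOMIZED INTERIOR POINT ALGORITHMS THAT USE OLD AND NEW PROJECTIONS AS BLACK BOXES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programming algorithms that see the $m\times n$ constraint matrix only through exact solutions of weighted normal equations. Weights and right-hand sides may be chosen adaptively and at random, and no neighborhood of the central path is imposed. For $n\ge 8m^2$ we construct a random problem, with a starting point on the central path, on which every such algorithm needs $\Omega(m^{1/4}/\sqrt{\ln m})$ solves to halve the duality gap with probability above $1/10$. More generally, if each round applies one matrix to $p$ right-hand sides and $n\ge 8p^2m^2$, then $t$ rounds suffice only if $pt^4=\Omega(m/\ln^2m)$.

**Key Words.** Complexity, linear programming, interior point method, randomized algorithm, lower bound

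**Abbreviated Title.** Lower bound for randomized safeguards

**AMS(MOS) subject classifications.** 90C60, 90C05, 68Q17

## 1. Introduction

Let $A$ be an $m\times n$ matrix of rank $m$. Our subject is the pair of problems

$$\min\{c^Tx \mid Ax=b,\ x\ge0\},\tag{LP}$$

$$\max\{b^Ty\mid A^Ty+s=c,\ s\ge0\}.\tag{LD}$$

The set of feasible pairs $(x,s)$ is written $\mathcal F$. We take $c=e$ and $b=Ae$, where $e$ is the vector of ones. Then $(e,e)$ lies on the central path and has duality gap $n$.

Interior point methods obtain their directions from the projections $P=DA^T(AD^2A^T)^{-1}AD$, where $D$ is a positive diagonal matrix. Zhao, Sun and Zhu [15] take affine scaling steps and, after a short step, apply the old $P$ to a second right-hand side in order to recenter. For a fixed wide neighborhood, this safeguard halves the gap in $O(n)$ iterations.

They point to the much better observed and anticipated behavior of long steps. Under a heuristic randomness assumption, $O(\ln n)$ wide-neighborhood steps halve the gap [8]. Could a better safeguard make such a bound a theorem? It might perturb the weights at random, probe an old projection with random vectors, or optimize over all earlier directions.

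We show that no safeguard of this kind can do so. Any algorithm that accesses $A$ only through solves needs $\Omega(m^{1/4}/\sqrt{\ln m})$ of them to halve the gap in the worst case, provided $n\ge8m^2$. For $n=8m^2$ this is $\Omega(n^{1/8}/\sqrt{\ln n})$. The theorem also limits what is gained by applying one projection to many right-hand sides at once.

Earlier lower bounds restrict the steps. Todd and Ye [13] obtain $\Omega(n^{1/3})$ for a class of long-step methods. Mut and Terlaky [9] obtain $n^{1/2-\epsilon}$ for a predictor-corrector method. Allamigeon et al. [1] obtain an exponential bound, at very high accuracy, for trajectories in a wide neighborhood. These bounds are larger than ours, but they do not cover arbitrary weights and directions.

The closest results for unrestricted algorithms concern matrix games. They are due to Kornowski and Shamir [5] in the deterministic case and to Wu and Fang [14] in the randomized case. They allow matrix-vector products but no weighted solves. We know of no earlier polynomial lower bound for randomized linear programming algorithms with exact weighted solves.

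Our exponent falls short of the upper bound of Lee and Sidford [7], whose randomized method uses $\sqrt m$ solves up to logarithmic factors. Some restriction on access is necessary. Jiang, Kyng and Zöcklein [4], who work with the entries of $P$, need only one projection matrix per constant reduction of the gap.

The example adapts Nemirovski's chain of hidden orthogonal directions [10]. Each link is an average of constraints scattered among many Gaussian ones. Likelihood ratios for adaptive queries were used by Simchowitz, El Alaoui and Recht [12]. The new difficulty is that a solve depends nonlinearly on the whole matrix, and its weights may be arbitrarily ill-conditioned. As in the Kac–Rice formula, each solve multiplies the conditional density of the matrix by a determinant. We control these determinants using only the fact that they are nonnegative quadratics in any one row of $A$.

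## 2. The Algorithms and the Example

In a *round of width $p$*, an algorithm names a symmetric positive semidefinite $n\times n$ matrix $M$ and a number $\lambda\ge0$, where $M$ is positive definite or $\lambda>0$. It also names $p$ pairs $(r,f)\in\mathbb R^n\times\mathbb R^m$. For each pair it receives

$$y=(AMA^T+\lambda I)^{-1}(Ar+f),\qquad u=A^Ty.\tag{2.1}$$

The algorithms we consider satisfy two conditions.

**A1:** The algorithm is given $m,n,b,c$ and learns about $A$ only through rounds.

**A2:** Its choices and its output are Borel functions of the earlier answers and of an independent random seed.

**Remark:** With $M=D^2$, $\lambda=0$, $r=Dh$ and $f=0$ we have $Du=Ph$. An iteration of [15] therefore takes at most two rounds of width one. Products with $A$ and $A^T$ are obtained from $M=0$, $\lambda=1$. Computation between rounds is free.

Let $K$ be a sufficiently large absolute constant, and let $m$ be large in terms of $K$. The letter $C$ denotes absolute constants that do not depend on $K$. We write $P_Y$ for the orthogonal projection onto a subspace $Y$, and $\varphi$ for the standard Gaussian density on any Euclidean space.

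Let $T$ be the largest integer with $K^4pT^4\ln^2m\le m$, and suppose $T\ge2$. Put

$$S=pT,\qquad N=p^2m^2,\qquad k=\lceil KS\ln m\rceil,$$

$$\alpha=\frac1{10\sqrt{\ln m}},\qquad \eta=\alpha\sqrt{\frac km},\qquad\delta=\frac1{5\sqrt{T\ln m}}.$$

Then $m^{1/5}\le S\le m/\ln^2m$, $m^2\le N\le m^4$, and

$$\frac{kT^3\ln m}{m}\le\frac2{K^3},\qquad k\sqrt{\frac mN}\le\frac2{KT},\qquad m\eta^2\ge\frac{KS}{100}.\tag{2.2}$$

**Example:** Let $G$ be an $N\times m$ standard Gaussian matrix with rows $g_i^T$. Independently of $G$, draw $kT$ row indices without replacement and divide them into $k$-tuples $I_0,\dots,I_{T-1}$. Let $q_j=k^{-1/2}\sum_{i\in I_j}e_i$, where $e_i$ is a coordinate vector. The $q_j$ are orthonormal.

Starting from $v_0=e_1\in\mathbb R^m$, define orthonormal vectors by

$$\rho_j=\|\Pi_jG^Tq_j\|,\qquad v_{j+1}=-\Pi_jG^Tq_j/\rho_j,$$

where $\Pi_j$ projects onto $\{v_0,\dots,v_j\}^\perp$. Set

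$$B_j=G+\sqrt m\sum_{i<j}q_iv_i^T\qquad(0\le j\le T).$$

Each $B_j$ has rank $m$ almost surely. For $n\ge8N$ let

$$A(B)=\big(B^T,\ -B^T,\ \delta^{-1}v_0e^T\big),$$

where the last block has $n-2N$ columns. The example is $A=A(B_T)$. Its vector $b=(n-2N)v_0/\delta$ is not random, and the constraints of (LD) are

$$\|B_Ty\|_\infty\le1,\qquad v_0^Ty\le\delta.\tag{2.3}$$

We first collect some estimates. Put $d_j=G^Tq_j+\sqrt m\,v_{j+1}$. For $a\in\mathbb R^m$ put

$$\ell_i=\min\{2,\exp(g_i^Ta-\|a\|^2/2)\},\qquad\bar\ell=\frac1N\sum_i\ell_i,\qquad\pi_i=\frac{\ell_i}{N\bar\ell}.\tag{2.4}$$

**Lemma 2.1:** *With probability $1-o(1/m)$, the following hold for all $j<T$, all $y$, and all $a$ with $\|a\|\le\alpha$:*

$$\|d_j\|\le3\sqrt S,\qquad \sqrt m/2\le\rho_j\le2\sqrt m,\tag{2.5}$$

$$\|G^TG/N-I\|\le C\sqrt{m/N},\qquad\frac1N\sum_i(g_i^Ty)^4\le C\|y\|^4,\tag{2.6}$$

$$|\bar\ell-1|\le C\sqrt{m/N},\qquad\Big\|\sum_i\pi_ig_i-a\Big\|\le C\alpha^2.\tag{2.7}$$

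**Proof:** We use standard Gaussian and empirical process inequalities, for which see [6] and [11].

The vectors $G^Tq_j$ are independent standard Gaussians. Hence $\|(I-\Pi_j)G^Tq_j\|$ and $\rho_j$ are chi variables with $j+1$ and $m-j-1$ degrees of freedom. Except with probability $Ce^{-S/C}$, the first is at most $2\sqrt S$ and the second is within $\sqrt S$ of $\sqrt m$. This gives (2.5).

The first part of (2.6) is the usual bound on Gaussian singular values. By Chevet's inequality, the mean of $\max_{\|y\|=1}\|Gy\|_4$ is at most $(3N)^{1/4}+\sqrt m$. This maximum is a 1-Lipschitz function of $G$, and $\sqrt m\le N^{1/4}$, which gives the second part. Also $\|N^{-1}\sum g_i\|\le2\sqrt{m/N}$. These three bounds fail with probability at most $Ce^{-m/C}$.

The function $\min\{2,e^x\}$ is 2-Lipschitz. Symmetrization and contraction therefore give
$$\mathbb E\sup_{\|a\|\le\alpha}|\bar\ell-\mathbb E\bar\ell|\le C\sqrt{m/N}.$$
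By bounded differences, the same bound on the supremum, with a larger $C$, fails with probability at most $e^{-m}$. Moreover,
$$0\le1-\mathbb E\ell_1\le\Pr(g_1^Ta+\|a\|^2/2>\ln2)\le e^{-0.18/\alpha^2}=m^{-18}.$$
This proves the first part of (2.7).

Finally, $|\ell_i-1-g_i^Ta|\le C((g_i^Ta)^2+\alpha^2)$. By (2.6) and Cauchy–Schwarz, the vector $N^{-1}\sum\ell_ig_i$ is within $C\alpha^2$ of $N^{-1}\sum g_i+G^TGa/N$. The latter is within $C\sqrt{m/N}$ of $a$. Dividing by $\bar\ell$ completes the proof. #

The next lemma shows that a good dual solution must have a substantial component along the last vector of the chain.

**Lemma 2.2:** *With probability $1-o(1)$, the optimal value of the example is $n-2N$, and every $y$ with*

$$\|B_Ty\|_\infty<2,\qquad v_0^Ty>\delta/4\tag{2.8}$$

*satisfies $v_T^Ty>\eta\|y\|$.*

**Proof:** Condition on the tuples. The matrix $G^\perp=(I-\sum q_jq_j^T)G$ is independent of the $v_j$, and

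$$B_T=G^\perp+\sum_{j<T}q_j\big[\sqrt m(v_j-v_{j+1})+d_j\big]^T.\tag{2.9}$$

For $\bar v=v_0+\dots+v_T$ we get $B_T\bar v=G^\perp\bar v+\sum_j (d_j^T\bar v)q_j$. Given $\bar v$, the entries of the first term are centered Gaussians of variance at most $T+1$. With probability $1-o(1)$ their absolute values are at most
$$\sqrt{3(T+1)\ln N}\le\sqrt{18T\ln m}.$$
By (2.5), the entries of the second term are bounded by $3\sqrt{S(T+1)/k}=o(\sqrt T)$. Thus $\delta\bar v$ satisfies (2.3), and it is optimal with value $n-2N$.

Now assume (2.8). Since $\|B_T-G\|=\sqrt m$, (2.6) gives $\|y\|\le3$. Since $|q_j^TB_Ty|\le2\sqrt k$, (2.9) gives
$$|(v_j-v_{j+1})^Ty|\le(2\sqrt k+9\sqrt S)/\sqrt m\le3\sqrt{k/m}.$$
By (2.2), $3T\sqrt{k/m}\le\delta/8$. Hence $v_T^Ty>\delta/8>3\eta\ge\eta\|y\|$. #

## 3. Complexity

We show that a round is unlikely to uncover more than one link of the chain. Subsection 3.1 treats Gaussian vectors whose density has been multiplied by quadratics. Subsection 3.2 uses this to compare $j$ rounds on $B_j$ with $j+1$ rounds on $B_{j+1}$. There the answers carry an arbitrarily small noise, so that they have a density. The estimates do not depend on the noise level, and the noise is removed in the proof of the main theorem.

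### 3.1. Analysis of tilted Gaussian vectors

Call a random vector $z$ *tilted* if its density is $\Psi\varphi$, where $\Psi$ is a product of at most $S$ nonnegative polynomials of degree at most two. Each factor can be written $Q_i(z)=\|L_iz+l_i\|^2$. Thus $\Psi$ is a sum of squares of polynomials of degree at most $S$.

**Lemma 3.1:** *Let $z$ be tilted. Let $\Delta$ be independent of $z$, with $\mathbb E\Delta\Delta^T\preceq\kappa I$. Then*

$$\mathbb E\Big(1-\frac{\Psi(z+\Delta)}{\Psi(z)}\Big)_+\le2\sqrt{\kappa S}+16\kappa S^2.$$

**Proof:** Put $h_i=\nabla Q_i/(2Q_i)$. We claim that

$$\mathbb E\Big\|\sum_ih_i\Big\|^2\le S,\qquad\mathbb E\|h_i\|^2\le4S.\tag{3.1}$$

The Hermite expansion gives $\int\|\nabla\psi\|^2\varphi\le S\int\psi^2\varphi$ for a polynomial $\psi$ of degree at most $S$. Writing $\Psi=\sum\psi_l^2$, we obtain
$$\mathbb E\Big\|\sum h_i\Big\|^2=\int\|\nabla\sqrt\Psi\|^2\varphi\le\sum_l\int\|\nabla\psi_l\|^2\varphi\le S.$$

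For the second bound we use the uncertainty principle. Let $\psi$ have degree at most $S-1$, and put $\omega=\psi\sqrt\varphi$. On such polynomials, the Hermite lowering and raising operators $\partial_1$ and $z_1-\partial_1$ have norm at most $\sqrt S$ in $L^2(\varphi)$. Since
$$\partial_1\omega=\tfrac12[\partial_1\psi-(z_1-\partial_1)\psi]\sqrt\varphi,$$
we get $\int(\partial_1\omega)^2\le S\int\omega^2$. For any real $\beta$ we have $\int\omega^2=-2\int(z_1-\beta)\omega\,\partial_1\omega$. Cauchy–Schwarz now gives

$$\int\psi^2\varphi\le4S\int(z_1-\beta)^2\psi^2\varphi.\tag{3.2}$$

Take the first coordinate along a top right singular vector of $L_i$. Then $Q_i\ge\|L_i\|^2(z_1-\beta)^2$ for some $\beta$. Also $\|h_i\|^2\le\|L_i\|^2/Q_i$. Applying (3.2) to the squares that sum to $\Psi/Q_i$ yields
$$\mathbb E\|h_i\|^2\le\|L_i\|^2\int(\Psi/Q_i)\varphi\le4S\int\Psi\varphi=4S.$$

Finally, let $x_i=\Delta^Th_i$. Convexity of $\sqrt{Q_i}$ gives $\sqrt{Q_i(z+\Delta)/Q_i(z)}\ge1+x_i$. If all $|x_i|\le1/2$, then $\ln(1+x_i)\ge x_i-x_i^2$, and so
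$$\Big(1-\frac{\Psi(z+\Delta)}{\Psi(z)}\Big)_+\le2\Big|\sum x_i\Big|+4\sum x_i^2.$$
If some $|x_i|>1/2$, this inequality is trivial. Take expectations and use (3.1). #

**Lemma 3.2:** *Let $z$ be tilted. Let $\Delta$ be independent of $z$, with $\operatorname{Cov}\Delta\preceq\kappa I$ and $\|\mathbb E\Delta\|\le1/8$. Let $F$ be an affine map into a Euclidean space, let $Y_0$ be a subspace of that space, and let $0<\theta\le1$. There is a subspace $Y\supseteq Y_0$ of dimension at most $\dim Y_0+33S$, depending on $z$ but not on the value of $\Delta$, such that*

$$\|P_{Y_0+\operatorname{span}F(z+\Delta)}\,x\|\le\|P_Yx\|+\theta\|x\|\quad\text{for all }x,$$

*except with probability at most $e^{-S}+64\kappa/\theta^2$.*

**Proof:** Projecting $F$ onto $Y_0^\perp$, we may assume that $F(z)=Lz+l$ takes values in $Y_0^\perp$. If $L$ has rank at most $32S$, adjoin its range and $l$ to $Y_0$.

Otherwise let $Y_1$ be spanned by the first $32S$ left singular vectors of $L$, and set
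$$Y=Y_0+Y_1+\operatorname{span}F(z+\mathbb E\Delta).$$
Lower the first $32S$ singular values of $L$ to the smallest of them. This gives $L'=\Gamma L$, where $\Gamma$ is a contraction, $L-L'$ has range in $Y_1$, and $\nu:=\|L'\|_F$ satisfies $\nu^2\ge32S\|L'\|^2$.

Consider the event $\|\Gamma F(z)\|\le\nu/2$. For a standard Gaussian $z$, its probability is largest when $l=0$, by Anderson's inequality. The lower-tail bound
$$\Pr\Big(\sum c_i(z_i^2-1)\le-2\|(c_i)\|\sqrt x\Big)\le e^{-x}\qquad(c_i\ge0)$$
then shows that this probability is at most $e^{-9S/2}$.

Hypercontractivity [3] states that $\|\psi\|_4\le3^{S/2}\|\psi\|_2$ for Gaussian polynomials of degree at most $S$. It gives $\|\Psi\|_{L^2(\varphi)}\le3^S$. For the tilted $z$, the event therefore has probability at most $3^Se^{-9S/4}\le e^{-S}$.

By Markov's inequality, $\|L'(\Delta-\mathbb E\Delta)\|\le\theta\nu/8$ except with probability $64\kappa/\theta^2$. Outside the two exceptional events,
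$$\|F(z+\Delta)\|\ge\|\Gamma F(z)\|-\|L'\Delta\|\ge\nu/4,\qquad\operatorname{dist}(F(z+\Delta),Y)\le\theta\nu/8.$$
Every unit vector of $Y_0+\operatorname{span}F(z+\Delta)$ is then within $\theta$ of $Y$, which implies the assertion. #

### 3.2. Analysis of one round

Fix a deterministic algorithm and a number $\sigma>0$. Replace each answer (2.1) by the solution $(y,u)$ of

$$u-A^Ty=\sigma\xi,\qquad A(r-Mu)+f-\lambda y=\sigma\zeta,\tag{3.3}$$

where $\xi$ and $\zeta$ are new independent standard Gaussian vectors. The map $(y,u)\mapsto(\xi,\zeta)$ is affine. Given $A$ and the earlier rounds, the answer therefore has density

$$\sigma^{-m-n}\det(AMA^T+\lambda I)\,\varphi(\xi)\varphi(\zeta).\tag{3.4}$$

Let $J$ be the $N\times n$ matrix $(I,-I,0)$. To each answer attach the vectors $w=J(r-Mu)$ and $\tilde f=f-\sigma\zeta$. Suppose $A=A(B)$. For a given query and answer, $\xi$ depends on $B$ only through $By$, and $\zeta$ only through $B^Tw$. Furthermore,

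$$B^Tw\in\operatorname{span}\{y,\tilde f,v_0\}.\tag{3.5}$$

*Experiment $j$* consists of running $j$ noisy rounds on $A(B_j)$. Write $\Pr_j$ for its probabilities and $\tau$ for its list of answers. Put
$$Z_j=\operatorname{span}\{v_0,\dots,v_{j-1},\text{ all }y\text{ and }\tilde f\},\qquad W_j=\operatorname{span}\{q_0,\dots,q_{j-2},\text{ all }w\}.$$
With $q_{-1}=0$, let $\mathcal E_j$ be the event

$$\|P_{Z_j}v_j\|\le\eta,\qquad\|P_{W_j}q_{j-1}\|\le\eta.$$

Clearly $\Pr_0(\mathcal E_0)=1$. On $\mathcal E_j$ define
$$V=W_j+\operatorname{span}q_{j-1},\qquad\tilde v=v_j-P_{Z_j}v_j,\qquad\hat v=\tilde v/\|\tilde v\|,\qquad z=P_{V^\perp}G\hat v.$$
Let $\mathcal H$ denote the data $(I_0,\dots,I_{j-1},\tau,G-z\hat v^T)$.

**Lemma 3.3:** *In experiment $j<T$, on $\mathcal E_j$, the following hold.*

*(a) Given $\mathcal H$, the vector $z\in V^\perp$ is tilted, with $\Psi$ proportional to the density of $\tau$ given $B_j$.*

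*(b) Suppose one more round is run, and fix its noise as well as $\mathcal H$. As $z$ varies, each answer of this round has the form*
$$y=y'+\beta F(z),\qquad w=w'+\beta F'(z).$$
*Here $\beta$ is a scalar, $y'$ and $w'$ do not depend on $z$, and the affine maps $F,F'$ are common to all $p$ answers.*

**Proof:** Fix the tuples and $\tau$. This fixes the queries and $V$. The vectors $v_0,\dots,v_j$ and all $B_j^Tw$ are functions of $P_VG$. Hence so are $Z_j$, $\hat v$ and the event $\mathcal E_j$.

Given $P_VG$, split $P_{V^\perp}G$ orthogonally into $z\hat v^T$ and the rest. Changing $z$ alters neither $B_jy$ nor $B_j^Tw$ for any past answer. In the product of the densities (3.4), only the determinants vary.

Use an orthonormal basis of $\mathbb R^m$ beginning with $\hat v$. Then $z$ enters only the first row of $A$, and does so affinely. Each of the $pj\le S$ determinants is therefore a nonnegative polynomial of degree at most two in $z$. Fubini's theorem gives (a).

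For (b), put $H=AMA^T+\lambda I$ and $\tilde r=r-\sigma M\xi$. Then (3.3) gives $Hy=A\tilde r+\tilde f$. Let the subscript $2$ refer to the last $m-1$ coordinates. The last $m-1$ equations read
$$H_{22}y_2+y_1H_{21}=(A\tilde r+\tilde f)_2.$$
Here $H_{21}$ is affine in $z$, while $H_{22}$ and the right-hand side are constant. Take $\beta=y_1$ and $F=(1,-H_{22}^{-1}H_{21})$. The remaining term $y'$ is constant and has first coordinate zero. Thus $A^Ty'$ is constant and $A^TF$ is affine. The claim for $w=J(\tilde r-MA^Ty)$ follows. #

**Lemma 3.4:** *For every $\sigma>0$ and $0\le j<T$,*

$$\Pr\nolimits_{j+1}(\mathcal E_{j+1})\ge\Pr\nolimits_j(\mathcal E_j)-\frac C{KT}.$$

**Proof:** Let $\mathcal E'=\mathcal E_{j+1}\cup\{\rho_j<\sqrt m/2\}$. By Lemma 2.1 it suffices to bound $\Pr_{j+1}(\mathcal E')$ from below. We do so by inserting a new link into experiment $j$ without changing any answer.

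*Step 1: A change of variables.* Call a tuple $(i_1,\dots,i_k)$ *fresh* if its entries are distinct and avoid $I_0,\dots,I_{j-1}$. Given those earlier tuples, each fresh tuple equals $I_j$ with probability at least $N^{-k}$.

Fix $\tau$, the earlier tuples and a fresh tuple, and put $q=k^{-1/2}\sum_le_{i_l}$. For $G$ in $\mathcal E_j$ define
$$G^+=G+\sqrt m\,(P_{V^\perp}q)\tilde v^T-\sqrt m\,qv_j^T.$$
The first added term depends only on $P_VG$, which it leaves unchanged. The second depends only on the $q_i^TG$ with $i<j$, which it leaves unchanged. Thus $G\mapsto G^+$ is a composition of two shears. It is injective and preserves both Lebesgue measure and $v_0,\dots,v_j$.

The matrix of experiment $j+1$ built from $G^+$ and $q_j=q$ is
$$B_j+\Delta\hat v^T,\qquad\text{where }\Delta=\sqrt m\,\|\tilde v\|P_{V^\perp}q.$$
So $z$ is replaced by $z+\Delta$. The past vectors $\tilde f$ and $w$ are unchanged, and the density of $\tau$ is multiplied by $\Psi(z+\Delta)/\Psi(z)$.

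Put $a=\sqrt{m/k}\,P_{Z_j}v_j$. Then $\|a\|\le\alpha$, $a\perp\tilde v$, and

$$G-G^+=\sqrt k\,qa^T+\sqrt m\,(P_Vq)\tilde v^T.\tag{3.6}$$

With the notation (2.4), it follows that
$$\frac{\varphi(G^+)}{\varphi(G)}=e^X\prod_{l=1}^k\exp\big(g_{i_l}^Ta-\|a\|^2/2\big)\ge e^X\prod_{l=1}^k\ell_{i_l},$$
where
$$X=\sqrt m\,q^TP_VG\tilde v-\frac m2\|P_Vq\|^2\|\tilde v\|^2.$$

Now run experiment $j$, draw $i_1,\dots,i_k$ independently from the distribution $\pi$, and draw independent noise for round $j+1$. Let $\mathcal D$ be the part of $\mathcal E_j$ on which (2.6) and (2.7) hold and (2.5) holds for indices below $j$. Then $\Pr_j(\mathcal D)\ge\Pr_j(\mathcal E_j)-o(1/m)$. Since $N^{-k}\prod\ell_{i_l}=\bar\ell^{\,k}\prod\pi_{i_l}$, the change of variables gives

$$\Pr\nolimits_{j+1}(\mathcal E')\ge\mathbb E\Big[1_{\mathcal D}\cdot1_{\rm fresh}\cdot\bar\ell^{\,k}\cdot e^X\cdot\frac{\Psi(z+\Delta)}{\Psi(z)}\cdot1_{\mathcal E'}\Big],\tag{3.7}$$

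where $\mathcal E'$ is evaluated at $G^+$.

Nonnegative numbers satisfy $\prod x_i\ge1-\sum(1-x_i)_+$. It remains to show that each of the last five factors in (3.7) falls short of $1$ by at most $C/(KT)$ in expectation on $\mathcal D$. For the last four we may assume that the tuple is fresh.

*Step 2: The density factors.* Since $a\perp\hat v$, the distribution $\pi$ is determined by $\mathcal H$. Given $\mathcal H$, the vectors $q$ and $z$ are therefore independent. The event $\mathcal D$ is contained in $\mathcal E_j\cap\{\bar\ell\ge2/3\}$, which is determined by $\mathcal H$. We apply Lemmas 3.1 and 3.2 conditionally on $\mathcal H$ on this larger event. There $\pi_i\le3/N$, and hence

$$\operatorname{Cov}q\preceq\frac3NI,\qquad\|\mathbb Eq\|^2\le\frac{3k}N,\qquad\mathbb E\|P_Yq\|^2\le\frac{6k}N\tag{3.8}$$

for any fixed subspace $Y$ of dimension at most $k$.

The tuple fails to be fresh with probability at most $3k^2T/N$. By (2.7), $\bar\ell^{\,k}\ge1-Ck\sqrt{m/N}$. Both losses are at most $C/(KT)$ by (2.2).

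If $j=0$, then $X=0$. Let $j\ge1$. The vector $G\tilde v=B_j\tilde v$ is orthogonal to $W_j$. For the vectors $w$ this follows from (3.5). For $q_i$ with $i\le j-2$ it follows from $G^Tq_i\in\operatorname{span}\{v_0,\dots,v_{j-1}\}$. With $\omega=P_{W_j}q_{j-1}$ we therefore have
$$P_VG\tilde v=\frac{q_{j-1}^TG\tilde v}{1-\|\omega\|^2}\,(q_{j-1}-\omega).$$
Here $\|\omega\|\le\eta$ and $|q_{j-1}^TG\tilde v|\le\rho_{j-1}\le2\sqrt m$. A fresh $q$ is orthogonal to $q_{j-1}$, so
$$(1-e^X)_+\le|X|\le4m|q^T\omega|+m\|P_Vq\|^2.$$
By (3.8) and (2.2), the mean of the right-hand side is at most
$$Cm\eta\sqrt{k/N}+Cmk/N\le Ck\sqrt{m/N}\le C/(KT).$$

For the ratio of determinants, apply Lemma 3.1 with $\kappa=6mk/N$. The loss is at most
$$2\sqrt{6kT/m}+96kT^2/m\le C/(KT).$$

*Step 3: The next round.* By Lemma 3.3(b),
$$Z_{j+1}\subseteq Y_0+\operatorname{span}F(z+\Delta),\qquad W_{j+1}\subseteq Y_0'+\operatorname{span}F'(z+\Delta).$$
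Here $Y_0$ is spanned by $Z_j$, $v_j$ and the new vectors $y'$ and $\tilde f$, while $Y_0'$ is spanned by $V$ and the new vectors $w'$. Both are determined by $\mathcal H$ and the new noise. Both have dimension at most $4S$.

By (3.8), $\operatorname{Cov}\Delta\preceq(3/m)I$ and $\|\mathbb E\Delta\|\le1/8$. Apply Lemma 3.2 twice with $\theta=\eta/2$. It gives subspaces $Y\supseteq Y_0$ and $Y'\supseteq Y_0'$, of dimension at most $37S\le k$, that do not depend on the sampled tuple. Except with probability $2e^{-S}+C/(m\eta^2)\le C/(KT)$,

$$\|P_{Z_{j+1}}v_{j+1}\|\le\|P_Yv_{j+1}\|+\frac\eta2,\qquad\|P_{W_{j+1}}q\|\le\|P_{Y'}q\|+\frac\eta2.\tag{3.9}$$

Now condition on everything except the sampled tuple, and assume $\mathcal D$. We claim that, except with probability $C/(KT)$,

$$\|P_{Y'}q\|\le\frac\eta2,\qquad\|P_Y(G^Tq-\sqrt k\,a)\|\le\frac{\eta\sqrt m}8.\tag{3.10}$$

By (3.8), the first inequality fails with probability at most $24k/(N\eta^2)\le C(\ln m)/m$.

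For the second, put
$$\bar a=\sum_i\pi_ig_i,\qquad U_l=P_Y(g_{i_l}-\bar a),\qquad U=k^{-1/2}\sum_lU_l.$$
The $U_l$ are independent and centered. By (2.6) and $\pi_i\le3/N$, their covariance $\Sigma$ satisfies $\Sigma\preceq CP_Y$, and $\mathbb E\|U_l\|^4\le CS^2$. Hence
$$\mathbb E\|U\|^2\le CS,\qquad\operatorname{Var}\|U\|^2\le\mathbb E\|U_1\|^4/k+2\|\Sigma\|_F^2\le CS.$$
Since $m\eta^2\ge KS/100$, Chebyshev's inequality gives $\|U\|\le\eta\sqrt m/10$ except with probability $C/(K^2S)$. By (2.7),
$$\sqrt k\,\|\bar a-a\|\le C\alpha\eta\sqrt m\le\eta\sqrt m/40.$$
This proves the claim.

Finally, (3.6) gives
$$-\rho_jv_{j+1}=\Pi_j(G^+)^Tq=\Pi_j\big(G^Tq-\sqrt k\,a-\sqrt m\,\|P_Vq\|^2\tilde v\big).$$
The projections $P_Y$ and $\Pi_j$ commute, because $Y$ contains $v_0,\dots,v_j$. Also $V\subseteq Y'$. Thus (3.10) yields
$$\rho_j\|P_Yv_{j+1}\|\le\eta\sqrt m/8+\eta^2\sqrt m/4\le\eta\sqrt m/4.$$
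If $\rho_j\ge\sqrt m/2$, both left-hand sides in (3.9) are at most $\eta$. So (3.9) and (3.10) imply $\mathcal E'$, which bounds the last loss in (3.7). #

### 3.3. The main theorem

**Theorem 3.5:** *There are absolute constants $c_0>0$ and $m_0$ with the following property. Let $m,n,p,t$ be positive integers with*

$$m\ge m_0,\qquad n\ge8p^2m^2,\qquad pt^4\le c_0\,\frac m{\ln^2m}.$$

*Let an algorithm satisfy A1 and A2 and use at most $t$ rounds of width $p$. On the example of Section 2, where $(e,e)$ is central with gap $n$, it outputs a pair $(x,s)\in\mathcal F$ with $x^Ts\le n/2$ with probability at most $1/10$. In particular, there is a fixed problem of this size on which its probability of success is at most $1/10$.*

**Proof:** Take $c_0=(2K)^{-4}$, so that $T\ge2t\ge t+1$. By conditioning on the seed we may assume that the algorithm is deterministic.

Pad the algorithm to $T-1$ rounds. Then add a round with $M=I$, $\lambda=0$ and $(r,f)=(e-s,0)$, where $s$ is its output. Let $y^*$ be the first answer of that round. If the algorithm succeeds, then $A^Ty^*+s=e$ and $b^Ty^*$ is within $n/2$ of the optimal value. On the event of Lemma 2.2 this value is $n-2N\ge3n/4$. Hence $v_0^Ty^*\ge\delta/3$, and $y^*$ satisfies (2.8). It remains to bound the probability of (2.8).

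First run the padded algorithm with noise $\sigma>0$. For $K$ large, Lemma 3.4 gives
$$\Pr\nolimits_T(\mathcal E_T)\ge1-C/K\ge0.95.$$
On $\mathcal E_T$ we have $v_T^Ty^*\le\eta\|y^*\|$, because $y^*\in Z_T$. By Lemma 2.2, (2.8) therefore has probability at most $0.06$, for every $\sigma>0$.

Suppose that the queries are continuous functions of the earlier answers. Then, for fixed $A$ and fixed noise vectors, $y^*$ converges to its exact value as $\sigma\to0$. Condition (2.8) is open, so Fatou's lemma gives the bound $0.06$ for exact answers too.

For Borel queries, apply Lusin's theorem to the law of the exact answers. Each of the $T$ query maps is continuous on a compact set of probability at least $1-0.01/T$. The admissible queries form a convex set. By Dugundji's theorem [2], a continuous map from a closed subset of a metric space into a convex subset of a Euclidean space has a continuous extension with values in that convex set. This gives a continuous algorithm whose exact run agrees with the original one with probability at least $0.99$.

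The probability of success is thus at most $0.07+o(1)\le1/10$. #

**Remark:** With $p=m$, one round reveals $A$. For a bounded number of rounds, the width required by Theorem 3.5 is therefore optimal up to a factor $O(\ln^2m)$. For $p=1$, the gap between the exponents $1/4$ and $1/2$ remains, and we have not shown that the bound grows with the required accuracy. The theorem does not apply to algorithms that read the entries of $A$.

## References

[1] Allamigeon, X.; P. Benchimol, S. Gaubert and M. Joswig: "Log-barrier interior point methods are not strongly polynomial", *SIAM Journal on Applied Algebra and Geometry* 2 (2018) 140–178.

[2] Dugundji, J.: "An extension of Tietze's theorem", *Pacific Journal of Mathematics* 1 (1951) 353–367.

[3] Janson, S.: *Gaussian Hilbert Spaces*, Cambridge University Press (1997).

[4] Jiang, S.; R. Kyng and G. Zöcklein: "Solving linear programs in truly matrix multiplication time", arXiv:2612.24403 (2026).

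[5] Kornowski, G. and O. Shamir: "The oracle complexity of simplex-based matrix games", arXiv:2412.06990.

[6] Ledoux, M. and M. Talagrand: *Probability in Banach Spaces*, Springer (1991).

[7] Lee, Y.T. and A. Sidford: "Solving linear programs with sqrt(rank) linear system solves", arXiv:1910.08033 (2019).

[8] Mizuno, S.; M.J. Todd and Y. Ye: "On adaptive-step primal-dual interior-point algorithms for linear programming", *Mathematics of Operations Research* 18 (1993) 964–981.

[9] Mut, M. and T. Terlaky: "A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes", Optimization Online (2014).

[10] Nemirovski, A.: "On parallel complexity of nonsmooth convex optimization", *Journal of Complexity* 10 (1994) 451–463.

[11] Boucheron, S.; G. Lugosi and P. Massart: *Concentration Inequalities*, Oxford University Press (2013).

[12] Simchowitz, M.; A. El Alaoui and B. Recht: "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law", *Proceedings of the 50th ACM Symposium on Theory of Computing* (2018).

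[13] Todd, M.J. and Y. Ye: "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Annals of Operations Research* 62 (1996) 233–252.

[14] Wu, W. and C. Fang: "Randomized matvec lower bounds for simplex-based matrix games", arXiv:2610.02095 (2026).

[15] Zhao, G.; J. Sun and J. Zhu: "A primal-dual affine scaling algorithm with necessary centering as a safeguard", Technical Report No. 647, Department of Mathematics, National University of Singapore (1994).
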